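# An infinitely differentiable minimization reformulation of the second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Tseng reformulated the second-order cone complementarity problem (SOCCP) as the minimization of a continuously differentiable function whose stationary points, under a monotonicity condition, are solutions. We ask how smooth such a reformulation can be. Using one auxiliary vector, we give a reformulation in closed form that is infinitely differentiable whenever the problem data are. Its objective is comparable to a squared residual, and every stationary point yields a solution under the same monotonicity condition or a Cartesian $P_0$ condition. Its Hessian is positive definite at strictly complementary solutions that satisfy a local error bound. For the standard form of SOCCP and for linear second-order cone programs, the number of variables need not increase. We also construct merit functions of the usual form with any prescribed order of smoothness. They grow more slowly than quadratically once they are twice continuously differentiable, and we show that this is unavoidable if spurious local minimizers are to be excluded. Finally, no level-bounded reformulation that is real analytic in the data and the variables, with analytic recovery of the solution, is free of spurious stationary points on all strongly monotone problems. The results extend to symmetric cones.

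**Key words.** Second-order cone – Complementarity – Merit function – Lifting – Stationary point – Error bound – Real analytic set

## 1. Introduction

Let $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_N\subset\mathbb R^n$, where each factor is a second-order cone $\{(t,\bar x):\|\bar x\|\le t\}$ or the half-line $\mathbb R_+$. Write $x=(x_1,\dots,x_N)$ accordingly, and let
$$\Gamma:=\{(x,y): x\in\mathcal K,\ y\in\mathcal K,\ \langle x,y\rangle=0\}.$$
Given continuously differentiable $F,G:\mathbb R^n\to\mathbb R^n$, the *second-order cone complementarity problem* (SOCCP) asks for $\zeta\in\mathbb R^n$ with
$$(F(\zeta),G(\zeta))\in\Gamma. \tag{1}$$

Two special cases will recur. When $G$ is the identity, we obtain the *standard form*
$$(\zeta,F(\zeta))\in\Gamma. \tag{2}$$
The second case is the linear second-order cone program (SOCP) of minimizing $\langle c,x\rangle$ over $x\in\mathcal K$ subject to $P(x-x^0)=0$, where $P$ is an orthogonal projection. Its optimality conditions are
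$$(x,y)\in\Gamma,\qquad P(x-x^0)+(I-P)(c-y)=0. \tag{3}$$

A *merit function* is a function $\psi\ge0$ whose zero set is $\Gamma$. It turns (1) into the unconstrained minimization of $\psi(F(\zeta),G(\zeta))$. Chen and Tseng [4] studied the Fischer–Burmeister (FB) merit function
$$\psi_{\rm FB}(x,y)=\tfrac12\sum_{i=1}^N\|(x_i^2+y_i^2)^{1/2}-x_i-y_i\|^2,$$
in which squares and square roots refer to the Jordan product. They proved that $\psi_{\rm FB}$ is of class $C^1$. They also proved that every stationary point of $\psi_{\rm FB}(F,G)$ solves (1) under the column monotonicity condition
$$\nabla F(\zeta)a+\nabla G(\zeta)b=0\ \Longrightarrow\ \langle a,b\rangle\le0\qquad\text{for all }\zeta,a,b. \tag{M}$$

Both statements have since been refined. The gradient of $\psi_{\rm FB}$ is Lipschitz continuous and semismooth [3], and its Lipschitz continuity extends to symmetric cones [9, 14]. The generalized FB merit function is $C^1$ for exponents in $(1,4)$ [15]. Moreover, $\psi_{\rm FB}$ grows quadratically: it is bounded above and below by multiples of $d^2$, where $d(x,y)$ denotes the distance from $(x,y)$ to $\Gamma$ [1]. Pan and Chen [13] relaxed (M) to a Cartesian $P_0$ property, which we use in the following form:
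$$\begin{gathered}\nabla F(\zeta)a+\nabla G(\zeta)b=0,\ (a,b)\ne0\ \Longrightarrow\\ (a_i,b_i)\ne0\ \text{ and }\ \langle a_i,b_i\rangle\le0\ \text{ for some }i,\qquad\text{for all }\zeta,a,b.\end{gathered} \tag{P}$$
Condition (M) implies (P). For (2), condition (P) holds if each $\nabla F(\zeta)$ is a *Cartesian $P_0$-matrix*. This means a matrix $M$ such that every $b\ne0$ has a block $b_i\ne0$ with $\langle b_i,(Mb)_i\rangle\ge0$.

These smoothness results stop short of a continuous Hessian. On the nonnegative orthant, one can go further by raising the FB function to a high power, at the price of quadratic growth. On a second-order cone, the square root is singular even at points outside $\Gamma$. How smooth, then, can a reformulation be without acquiring spurious stationary points, and must quadratic growth be given up?

Our main answer uses an auxiliary vector $s\in\mathbb R^n$. Define the scalar functions
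$$p(t):=\begin{cases}te^{-1/t},&t>0,\\0,&t\le0,\end{cases}\qquad \sigma(t):=\frac{t}{3\sqrt{1+t^2}},$$
and apply them to vectors through the spectral values of each block. For vectors $r,\tau$ of equal dimension with $\|\tau\|<1$, put
$$\rho(r,\tau):=\frac{2\langle r,\tau\rangle-1+\sqrt{(1-2\langle r,\tau\rangle)^2+4(1-\|\tau\|^2)\|r\|^2}}{2(1-\|\tau\|^2)},\qquad Q:=\rho+\rho^2. \tag{4}$$
The reformulation is the minimization over $(\zeta,s)$ of $f(\zeta,s):=\Psi(F(\zeta),G(\zeta),s)$, where
$$\Psi(x,y,s):=\sum_{i=1}^NQ\Big(\big(x_i-p(s_i),\,y_i-p(-s_i)\big),\ \big(-\sigma(s_i),\,\sigma(s_i)\big)\Big). \tag{5}$$
We prove the following.

1. The function $\Psi$ is $C^\infty$ and $\frac49d^2\le\min_s\Psi\le4d^2$ (Proposition 1). Under (P), every stationary point of $f$ yields a solution of (1) (Proposition 3). For $C^2$ data, the Hessian of $f$ is positive definite at each strictly complementary solution that satisfies a local error bound (Proposition 7).
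2. For (2) and (3), the same construction works with only $n$ variables. For (2), it evaluates $F$ only on $\mathcal K$ and needs the Cartesian $P_0$ property only there (Proposition 4).
3. For each $k\in\{1,2,\dots,\infty\}$, there is a $C^k$ merit function $\psi_k(x,y)$ whose stationary points are solutions under (P) (Propositions 2 and 3). Under (M), it satisfies a gradient inequality that $\psi_{\rm FB}$ lacks (Proposition 5). For finite $k$, it has a Lipschitz $k$th derivative and grows like $d^{k+1}$.
4. Among merit functions that have no spurious local minimizers on strongly monotone problems, the exponent $k+1$ is best possible, and none of class $C^2$ grows quadratically near any point of $\Gamma$ (Proposition 9). In item 1, $C^\infty$ cannot be improved to real analytic, however many variables are used, if level sets are to stay bounded (Proposition 10).

Several ingredients have precedents. Parametrizing $\Gamma$ by one vector underlies Robinson's normal map [16]. Smoothing this parametrization by truncated powers is the lifting of Stein [17] for programs with complementarity constraints; see also [8]. Such liftings are degenerate at the corners of $\Gamma$, and smooth parametrizations of nonsmooth sets generally create spurious stationary points [10, Theorem 2.4]. We remove these points by a Tikhonov-type perturbation (cf. [5]). Its size is the number $\rho$ in (4), which depends analytically on the residual and vanishes with it. The functions $\psi_k$ combine square-root smoothing [7] with an implicit definition in the style of Lieberman's regularized distance [11]. The additional term used to bound level sets is that of Yamashita and Fukushima [20], as in [4].

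In what follows, $\nabla F$ is the transposed Jacobian and $D^j$ is the $j$th derivative, measured in the multilinear operator norm. We write $d_i$ for the distance from $(x_i,y_i)$ to the complementarity set of $\mathcal K_i$, so that $d^2=\sum_id_i^2$.

## 2. Jordan product and spectral functions

For one second-order cone, the Jordan product of $x=(t,\bar x)$ and $y=(t',\bar y)$ is $x\cdot y=(\langle x,y\rangle,\ t\bar y+t'\bar x)$, with identity $e=(1,0)$. Each $x$ has a spectral factorization $x=\sum_{j=1}^{\ell}\lambda_jc_j$. Here $\ell=2$, the spectral values are $t\pm\|\bar x\|$, and $c_j=\frac12(1,\pm\bar w)$ for a unit vector $\bar w$ with $\bar x=\|\bar x\|\bar w$. For $\mathbb R_+$ we have $\ell=1$. A scalar function $g$ acts by $g(x):=\sum_jg(\lambda_j)c_j$. This defines $|x|$ and $x_+$ in particular. We write $L_x$ for the map $y\mapsto x\cdot y$.

We use only the following facts; see [6, 7, 19]. They hold in every Euclidean Jordan algebra of rank $\ell$ with inner product $\operatorname{tr}(x\cdot y)/\ell$. Our results therefore hold for products of symmetric cones with these inner products, with $\ell$ in the constants denoting the largest rank.

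**Property 1.** Let $x=\sum_j\lambda_jc_j$ belong to one block.

(a) The $c_j$ are orthogonal, $\sum_jc_j=e$, and $\|c_j\|^2=1/\ell$. Hence $\|g(x)\|\le\max_j|g(\lambda_j)|$ and $\max_j|\lambda_j|\le\sqrt\ell\,\|x\|$.

(b) $L_x$ is symmetric, $L_xc_j=\lambda_jc_j$, and the eigenvalues of $L_x$ lie between the extreme $\lambda_j$. Hence $\|x\cdot y\|\le\sqrt\ell\,\|x\|\|y\|$.

(c) The block is an orthogonal sum of Peirce spaces $V_{jl}$, which depend only on $c_1,\dots,c_\ell$ and satisfy $c_j\in V_{jj}$. If $g$ is $C^1$, then so is $x\mapsto g(x)$. Its Jacobian acts on $V_{jl}$ as multiplication by $(g(\lambda_j)-g(\lambda_l))/(\lambda_j-\lambda_l)$, read as $g'(\lambda_j)$ when $\lambda_j=\lambda_l$.

(d) $x_+$ is the projection of $x$ onto the cone, and $v\mapsto(v_+,(-v)_+)$ is a bijection onto the complementarity set.

**Lemma 1.** *If $g:\mathbb R\to\mathbb R$ is $C^\infty$, then so is $x\mapsto g(x)$.*

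*Proof.* The claim is local, so we may assume that $g$ has compact support. Write $g(t)=\int\hat g(\xi)e^{\mathrm i\xi t}\,d\xi$ with $\hat g$ rapidly decreasing. Property 1(a),(b) gives $g(x)=\int\hat g(\xi)\exp(\mathrm i\xi L_x)e\,d\xi$. Since $L_x$ is symmetric and linear in $x$, Duhamel's formula bounds the $j$th derivative of $x\mapsto\exp(\mathrm i\xi L_x)$ by a constant times $|\xi|^j$. We may therefore differentiate under the integral any number of times. ∎

The function $p$ is $C^\infty$, convex, and unbounded, with $p'>0$ on $(0,\infty)$. Set
$$\gamma(s):=(p(s),p(-s)),\qquad h(s):=p(s)-p(-s).$$
The next lemma collects what we need about $\Gamma$.

**Lemma 2.**

(a) *The map $\gamma$ is a $C^\infty$ bijection from $\mathbb R^n$ onto $\Gamma$, and $\|\gamma(s)\|\to\infty$ as $\|s\|\to\infty$. If $p(s)+p(-s)\in\operatorname{int}\mathcal K$, then $\nabla h(s)$ is positive definite.*

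(b) *For every $i$, $\ \sqrt2\,d_i\le\big\|x_i+y_i-|x_i-y_i|\big\|\le2d_i$.*

(c) *If $(\bar x,\bar y)\in\Gamma$, then $\langle x-\bar x,y-\bar y\rangle\le\frac32\|(x-\bar x,y-\bar y)\|\,d(x,y)$.*

*Proof.* (a) The scalar function $h$ is an increasing bijection of $\mathbb R$, so its spectral extension is a proper bijection. Also $\gamma(s)=(h(s)_+,(-h(s))_+)$. The first assertion now follows from Property 1(d) and Lemma 1. Under the additional hypothesis, no spectral value of $s$ is zero, so all the divided differences in Property 1(c) are positive.

(b) Drop the index $i$, and let $u=x+y$, $v=x-y$ and $\nu=\frac12(u-|v|)$. Then $(x-\nu,y-\nu)=(v_+,(-v)_+)$ is complementary, so $d\le\sqrt2\|\nu\|$. The reflection $v\mapsto|v|=2v_+-v$ is nonexpansive, so $\nu$ is a 1-Lipschitz function of $(x,y)$. It vanishes on complementary pairs, whence $\|\nu\|\le d$.

(c) Let $(x',y')\in\Gamma$ be nearest to $(x,y)$. Then $\langle x'-\bar x,y'-\bar y\rangle=-\langle x',\bar y\rangle-\langle\bar x,y'\rangle\le0$. Expanding this around $(x,y)$ gives
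$$\langle x-\bar x,y-\bar y\rangle\le\|(x-\bar x,y-\bar y)\|\,d+\tfrac12d^2.$$
Finally, $d\le\|(x-\bar x,y-\bar y)\|$. ∎

## 3. Smoothness of the reformulations

We begin with the function $Q$ in (4). It is the squared length of the residual $r$ after a shift in the direction $\tau$.

**Lemma 3.** *The functions $\rho$ and $Q$ are nonnegative and real analytic on $\{\|\tau\|<1\}$. If $\|\tau\|\le\frac12$ and $w:=r+\rho\tau$, then*
$$\rho^2\le Q=\|w\|^2,\qquad \tfrac49\|r\|^2\le Q\le4\|r\|^2, \tag{6}$$
*and, for some $\kappa=\kappa(r,\tau)>0$,*
$$\nabla_rQ=\kappa w,\qquad\nabla_\tau Q=\rho\kappa w. \tag{7}$$

*Proof.* Formula (4) gives the unique nonnegative root of the quadratic equation
$$\|r+\rho\tau\|^2=\rho+\rho^2. \tag{8}$$
The radicand in (4) is positive when $r\ne0$ and equals 1 when $r=0$. Thus $\rho$ is analytic. By (8), $\rho\le\|w\|$, so $\|w-r\|\le\frac12\|w\|$. This proves (6).

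Differentiating (8) yields
$$(1+2\rho-2\langle w,\tau\rangle)\,\mathrm d\rho=2\langle w,\mathrm dr+\rho\,\mathrm d\tau\rangle.$$
The coefficient on the left is positive, because $2\langle w,\tau\rangle\le\|w\|\le\rho+\frac12$. Since $\mathrm dQ=(1+2\rho)\,\mathrm d\rho$, we obtain (7). ∎

The smoothness and growth of $\Psi$ follow at once.

**Proposition 1.** *The function $\Psi$ in (5) is $C^\infty$, and for all $x,y,s$,*
$$\tfrac49\|(x,y)-\gamma(s)\|^2\le\Psi(x,y,s)\le4\|(x,y)-\gamma(s)\|^2. \tag{9}$$
*Consequently $\frac49d^2\le\min_s\Psi\le4d^2$, and $\zeta$ solves (1) if and only if $f(\zeta,s)=0$ for some $s$. If $F$ and $G$ are $C^k$, $1\le k\le\infty$, then so is $f$.*

*Proof.* By Property 1(a), $\|(-\sigma(s_i),\sigma(s_i))\|\le\sqrt2/3<\frac12$. Apply Lemmas 1 and 3 to each summand, and then Lemma 2(a). ∎

We next construct merit functions without an auxiliary vector. Until Proposition 2 we work in one block, and write $\Gamma$ for its complementarity set. For $t\in\mathbb R$ and $\mu\ge0$, let
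$$g(t,\mu):=z+\frac{\mu}{1+z},\qquad z:=\sqrt{t^2+\mu^2}.$$
For $\mu>0$ we have $\mu/(1+z)^2\le z/(1+z)^2\le\frac14$, and
$$g_t=\frac tz\Big(1-\frac{\mu}{(1+z)^2}\Big),\qquad g_\mu=\frac\mu z\Big(1-\frac{\mu}{(1+z)^2}\Big)+\frac1{1+z},$$
$$g-tg_t=\frac{\mu^2}z+\frac\mu{1+z}+\frac{\mu t^2}{z(1+z)^2}.$$
Hence
$$|g_t|\le1-\frac{\mu}{(1+z)^2},\qquad0\le g_\mu\le2,\qquad0\le g-tg_t\le\tfrac94\mu. \tag{10}$$
Let $T(v,\mu)$ be the spectral extension of $g(\cdot,\mu)$. Then $T(v,0)=|v|$. For $\mu>0$, the map $T$ is analytic, since it is composed of square roots and inverses of interior points of the cone.

**Lemma 4.** *For each $(x,y)$, the equation*
$$\|x+y-T(x-y,\mu)\|=3\mu \tag{11}$$
*has a unique solution $\mu=\delta(x,y)\ge0$, and $d/4\le\delta\le2d$. Outside $\Gamma$, the function $\delta$ is analytic and*
$$\nabla_x\delta=(I-V)\eta/\omega,\qquad\nabla_y\delta=(I+V)\eta/\omega. \tag{12}$$
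*Here $V:=\nabla_vT(x-y,\delta)$, the vector $\eta:=(x+y-T(x-y,\delta))/(3\delta)$ has unit length, and $1\le\omega\le5$.*

*Proof.* By (10) and Property 1(a), the left side of (11) is 2-Lipschitz in $\mu$. Let $E_0$ be its value at $\mu=0$. Then (11) has exactly one solution, and $|3\delta-E_0|\le2\delta$. Thus $E_0/5\le\delta\le E_0$, and Lemma 2(b) gives the bounds on $\delta$.

When $\delta>0$, the $\mu$-derivative of the left side of (11) minus the right side is $-\omega$, where $\omega=3+\langle\eta,\partial_\mu T\rangle\in[1,5]$. The implicit function theorem gives analyticity and (12). ∎

The following estimate controls the derivatives of $\delta$ near $\Gamma$.

**Lemma 5.** *For each $j\ge1$ there is a constant $C_j$, depending only on $j$ and $\ell$, such that $\|D^j\delta\|\le C_j\delta^{1-j}$ outside $\Gamma$.*

*Proof.* All implied constants depend only on $j$ and $\ell$. Fix $(v,\mu)$ with $\mu>0$. Differentiate $z:=(v^2+\mu^2e)^{1/2}$ and $q:=(e+z)^{-1}$ along a line of unit speed through $(v,\mu)$. Property 1(a),(c) gives $\|z'\|\le2$ and $\|q\|\le1$. Leibniz's rule gives
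$$2z\cdot z^{(j)}=(v^2+\mu^2e)^{(j)}-\sum_{m=1}^{j-1}\binom jm z^{(m)}\cdot z^{(j-m)}\qquad(j\ge2),$$
$$(e+z)\cdot q^{(j)}=-\sum_{m=1}^{j}\binom jm z^{(m)}\cdot q^{(j-m)}\qquad(j\ge1).$$
The term $(v^2+\mu^2e)^{(j)}$ is $O(1)$ for $j=2$ and vanishes for $j>2$. By Property 1(b), the inverses of $L_z$ and $L_{e+z}$ have norm at most $1/\mu$. Induction yields $\|z^{(j)}\|=O(\mu^{1-j})$, and then $\|q^{(j)}\|=O(\mu^{-j})$. Since $T=z+\mu q$, polarization gives $\|D^jT(v,\mu)\|=O(\mu^{1-j})$.

Now fix $(x,y)\notin\Gamma$ and put $\delta_0=\delta(x,y)$. Substitute $(x+\delta_0x',y+\delta_0y',\delta_0\mu')$ in (11), and divide by $\delta_0$. At $(x',y',\mu')=(0,0,1)$, the vector inside the norm has length 3, and its derivatives of each order are $O(1)$. The derivatives of the norm at vectors of length 3 are also $O(1)$. The $\mu'$-derivative of the rescaled equation has modulus at least 1. Repeated implicit differentiation therefore bounds each derivative of $\delta_0^{-1}\delta(x+\delta_0x',y+\delta_0y')$ at the origin by a constant. This is the claim. ∎

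Let $\theta_k(t):=\max\{0,t\}^{k+1}$ for integers $k\ge1$, and let $\theta_\infty:=p$. For the product cone, define
$$\psi_k(x,y):=\sum_{i=1}^N\theta_k(\delta(x_i,y_i)),\qquad f_k(\zeta):=\psi_k(F(\zeta),G(\zeta)). \tag{13}$$

**Proposition 2.** *For $1\le k\le\infty$, $\psi_k$ is a merit function of class $C^k$. For finite $k$,*
$$4^{-k-1}\sum_id_i^{k+1}\le\psi_k\le2^{k+1}\sum_id_i^{k+1},$$
*and $D^k\psi_k$ is globally Lipschitz with a constant depending only on $k$ and $\ell$.*

*Proof.* The zero set and the bounds follow from Lemma 4. For smoothness, first take $N=1$. Outside $\Gamma$, the chain rule and Lemma 5 give
$$\|D^j\psi_k\|\le C\sum_{m=1}^j|\theta_k^{(m)}(\delta)|\,\delta^{m-j}.$$
For finite $k$ and $j\le k+1$, the right side is $O(\delta^{k+1-j})$. For $k=\infty$, it tends to zero faster than every power of $\delta$.

Extend $D^j\psi_k$ by zero on $\Gamma$. Since $\delta\le2d$, this extension is $o(d)$ near $\Gamma$ when $j<k$. It is therefore differentiable on $\Gamma$ with derivative zero. When $j=k<\infty$, the extension is continuous. By induction on $j$, $\psi_k$ is $C^k$.

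Let $k$ be finite. On a segment that misses $\Gamma$, the bound on $D^{k+1}\psi_k$ gives the Lipschitz estimate. On a segment that meets $\Gamma$, apply $\|D^k\psi_k\|=O(d)$ at both endpoints. For general $N$, the derivative $D^k\psi_k$ is block diagonal, so the same constant works. ∎

## 4. Stationary points for monotone and Cartesian $P_0$ problems

The following sign properties are the counterpart of [4, Lemma 6]. For $\Psi$, they are asserted only where the derivative in the auxiliary vector vanishes.

**Lemma 6.** *Let $(a,b)$ be one of the following:*

(i) *$(\nabla_x\Psi,\nabla_y\Psi)$ at a point $(x,y,s)$ where $\nabla_s\Psi=0$;*

(ii) *$(\nabla_x\psi_k,\nabla_y\psi_k)$ at any point $(x,y)$.*

*Then the following hold for every $i$.*

(a) *If the $i$th summand in (5), respectively (13), is zero, then $a_i=b_i=0$. Otherwise $\langle a_i,b_i\rangle>0$.*

(b) *$\langle x_i,a_i\rangle+\langle y_i,b_i\rangle\ge0$.*

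*Proof.* A vanishing summand is at its minimum, so its gradient is zero. Consider a positive summand, and drop the index $i$.

*Case (i).* Here $\rho>0$. By (7), $(a,b)=\kappa w\ne0$, where
$$w=(w^x,w^y)=\big(x-p(s)-\rho\sigma(s),\ y-p(-s)+\rho\sigma(s)\big).$$
Let
$$A:=(\nabla p)(s),\qquad B:=(\nabla p)(-s),\qquad S:=(\nabla\sigma)(s). \tag{14}$$
By Property 1(c), these symmetric operators commute, $A$ and $B$ are positive semidefinite, and $S$ is positive definite. By (7), the equation $\nabla_s\Psi=0$ reads
$$(A+\rho S)a=(B+\rho S)b. \tag{15}$$
Thus $b=(B+\rho S)^{-1}(A+\rho S)a$. This operator is symmetric and positive definite, and $a\ne0$. This proves (a).

For (b), write $s=\sum_j\lambda_jc_j$, and put $\alpha_j=\langle w^x,c_j\rangle$ and $\beta_j=\langle w^y,c_j\rangle$. Then
$$\langle x,w^x\rangle+\langle y,w^y\rangle=\|w\|^2+\sum_jt_j,$$
where
$$t_j:=\big(p(\lambda_j)+\rho\sigma(\lambda_j)\big)\alpha_j+\big(p(-\lambda_j)-\rho\sigma(\lambda_j)\big)\beta_j.$$
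Suppose $\lambda_j\ge0$, and evaluate the scalar functions at $\lambda_j$. The $c_j$-component of (15) is $(p'+\rho\sigma')\alpha_j=\rho\sigma'\beta_j$. Hence
$$t_j=\rho\beta_j\,\frac{p\sigma'-\sigma p'}{p'+\rho\sigma'}.$$
On $[0,\infty)$, $p$ is convex and $\sigma$ is concave, so $p\le\lambda_jp'$ and $\lambda_j\sigma'\le\sigma$. Therefore $0\le p\sigma'\le\sigma p'$, which gives $|t_j|\le\rho|\beta_j|/3$. Symmetrically, $|t_j|\le\rho|\alpha_j|/3$ when $\lambda_j<0$.

Every vector $\sum_j\pm c_j$ has unit length, so $\sum_j|\alpha_j|\le\|w^x\|$ and $\sum_j|\beta_j|\le\|w^y\|$. Since $\rho\le\|w\|$, we obtain $\sum_j|t_j|\le\frac{\sqrt2}3\|w\|^2$. This proves (b).

*Case (ii).* Let $\pi:=\theta_k'(\delta)>0$ and $v:=x-y$, and take any $Z\ge\sqrt{2\ell+4}\,\|(x,y)\|$. Each spectral value $\lambda$ of $v$ satisfies
$$\lambda^2+\delta^2\le\ell\|v\|^2+4d^2\le Z^2.$$
By (10) and Property 1(c), $V$ is symmetric with $\|V\|\le1-\delta/(1+Z)^2$. It follows from (12) that
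$$\langle a,b\rangle=\frac{\pi^2(1-\|V\eta\|^2)}{\omega^2}\ge\frac{\pi^2\delta}{25(1+Z)^2},\qquad\|a+b\|\le2\pi. \tag{16}$$
This proves (a). Moreover,
$$\langle x,a\rangle+\langle y,b\rangle=\frac\pi\omega\langle\eta,x+y-Vv\rangle=\frac\pi\omega\big(3\delta+\langle\eta,T(v,\delta)-Vv\rangle\big).$$
The last inequality in (10) gives $\|T(v,\delta)-Vv\|\le\frac94\delta$, which proves (b). ∎

Along with $f$ and $f_k$, we consider the variants
$$\hat f:=f+p(\langle F,G\rangle),\qquad\hat f_k:=f_k+p(\langle F,G\rangle).$$
They have the same zeros as $f$ and $f_k$, and are also $C^k$ when $F$ and $G$ are. Lemma 6 now gives our main result on stationary points.

**Proposition 3.** *Let $F$ and $G$ be $C^1$, and let $1\le k\le\infty$.*

(a) *Under (P), every stationary point of $f$ or $f_k$ is a zero of that function, and hence yields a solution $\zeta$ of (1).*

(b) *Under (M), the same holds for $\hat f$ and $\hat f_k$.*

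*Proof.* Put $(x,y)=(F(\zeta),G(\zeta))$. At a stationary point of $f$ or $\hat f$ we have $\nabla_s\Psi=0$. Thus Lemma 6 applies in all cases; let $(a,b)$ be as in that lemma.

(a) Stationarity in $\zeta$ means that $\nabla F(\zeta)a+\nabla G(\zeta)b=0$. By Lemma 6(a), every nonzero block $(a_i,b_i)$ has $\langle a_i,b_i\rangle>0$. Condition (P) forces $(a,b)=0$, so every summand vanishes.

(b) Let $\alpha:=p'(\langle x,y\rangle)\ge0$. Stationarity and (M) give
$$0\ge\langle a+\alpha y,b+\alpha x\rangle=\langle a,b\rangle+\alpha\big(\langle x,a\rangle+\langle y,b\rangle\big)+\alpha^2\langle x,y\rangle.$$
The middle term is nonnegative by Lemma 6(b). The last term is nonnegative because $\alpha=0$ when $\langle x,y\rangle\le0$. Hence $\langle a,b\rangle\le0$, and Lemma 6(a) shows that every summand vanishes. Then $(x,y)\in\Gamma$, so the added term vanishes too. ∎

For (2) and (3), the vector $s$ can replace the original variables. Both problems ask for $(x,y)\in\Gamma$ with $H(x,y)=0$, where respectively
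$$H(x,y):=F(x)-y\qquad\text{and}\qquad H(x,y):=P(x-x^0)+(I-P)(c-y).$$
Define, for $s\in\mathbb R^n$,
$$f^\flat(s):=\sum_{i=1}^NQ\big(H_i(\gamma(s)),\,\sigma(s_i)\big). \tag{17}$$

**Proposition 4.** *The function $f^\flat$ satisfies*
$$\tfrac49\|H(\gamma(s))\|^2\le f^\flat(s)\le4\|H(\gamma(s))\|^2,$$
*so $\gamma$ maps its zeros bijectively onto the solution pairs.*

(a) *For (2), let $F$ be $C^k$ on a neighborhood of $\mathcal K$, $1\le k\le\infty$. Then $f^\flat$ is $C^k$. If $\nabla F(x)$ is a Cartesian $P_0$-matrix for every $x\in\mathcal K$, in particular if $F$ is monotone on $\mathcal K$, then every stationary point of $f^\flat$ is a zero.*

(b) *For (3), $f^\flat$ is $C^\infty$ and every stationary point is a zero.*

*Proof.* The bounds and the smoothness follow from Lemmas 1, 2(a) and 3. Let $s$ be stationary. Let $\rho_i,\kappa_i,w_i$ be the quantities of Lemma 3 for the $i$th summand, and put $b_i:=\kappa_iw_i$. Then $b_i\ne0$ exactly when $\rho_i>0$. Let $A_i,B_i,S_i$ be given by (14) for the block $s_i$. We must show that $b=0$.

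(a) Put $a:=\nabla F(p(s))b$. By (7), stationarity means that
$$A_ia_i+(B_i+\rho_iS_i)b_i=0\qquad\text{for all }i.$$
If $b_i\ne0$, then $b_i=-M_ia_i$, where $M_i:=(B_i+\rho_iS_i)^{-1}A_i$ is symmetric and positive semidefinite. Since $M_ia_i\ne0$, we have $\langle b_i,a_i\rangle<0$. This holds for every nonzero block of $b$, so the Cartesian $P_0$ property forces $b=0$.

(b) Put $a:=Pb$ and $a':=a-b$, so that $\langle a,a'\rangle=0$. By (7), stationarity means that
$$(A_i+\rho_iS_i)a_i=(B_i+\rho_iS_i)a_i'\qquad\text{for all }i.$$
If $b_i=0$, then $a_i=a_i'$ and $\langle a_i,a_i'\rangle\ge0$. If $b_i\ne0$, then $(a_i,a_i')\ne0$ and $\rho_i>0$, so $\langle a_i,a_i'\rangle>0$ as after (15). Summing over $i$ shows that $b=0$. ∎

For $f_k$, Proposition 3(a) has a quantitative form under (M).

**Proposition 5.** *Assume (M), and let $1\le k\le\infty$. Then $\nabla F(\zeta)+\nabla G(\zeta)$ is invertible for every $\zeta$, and*
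$$f_k(\zeta)\le50\sqrt N\,(1+Z)^2\,\big\|(\nabla F(\zeta)+\nabla G(\zeta))^{-1}\nabla f_k(\zeta)\big\|, \tag{18}$$
*where $Z:=\sqrt{2\ell+4}\,\max_i\|(F_i(\zeta),G_i(\zeta))\|$.*

*Proof.* Taking $a=b$ in (M) proves invertibility. Assume $f_k(\zeta)>0$, and let $(a,b)$ be as in Lemma 6(ii). Put $\xi:=(\nabla F+\nabla G)^{-1}\nabla f_k$. Then $\nabla F(a-\xi)+\nabla G(b-\xi)=0$, and (M) gives $\langle a,b\rangle\le\|\xi\|\,\|a+b\|$.

Write $\delta_i=\delta(F_i(\zeta),G_i(\zeta))$ and $\pi_i=\theta_k'(\delta_i)$. By (16),
$$\|\xi\|\ge\frac{\sum_i\pi_i^2\delta_i}{50(1+Z)^2\big(\sum_i\pi_i^2\big)^{1/2}}.$$
Since $\theta_k$ is convex, $f_k\le\sum_i\pi_i\delta_i$, and the $\pi_i$ are ordered in the same way as the $\delta_i$. The Cauchy–Schwarz inequality and Chebyshev's sum inequality give
$$f_k^2\le\Big(\sum_i\pi_i^2\delta_i\Big)\Big(\sum_i\delta_i\Big)\le\frac{N\big(\sum_i\pi_i^2\delta_i\big)^2}{\sum_i\pi_i^2}.$$
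The last two displays imply (18). ∎

No change of the numerical constant makes (18) valid for $\psi_{\rm FB}$. Take $n=1$, $F(\zeta)=\zeta$ and $G(\zeta)=p(\zeta-3)-\varepsilon$ with $0<\varepsilon\le1$. At $\zeta=1$, the function $\psi_{\rm FB}(F,G)$ is at least $\varepsilon^2/2$, while its derivative has modulus at most $\varepsilon^3$.

## 5. Error bounds, Hessians and bounded level sets

The lower bound in (9) gives error bounds that are linear in $\sqrt f$.

**Proposition 6.** *Let $\zeta^*$ be a solution and let $\beta>0$.*

(a) *Suppose that $(F,G)$ is $L$-Lipschitz and that $\langle F(\zeta)-F(\xi),G(\zeta)-G(\xi)\rangle\ge\beta\|\zeta-\xi\|^2$ for all $\zeta,\xi$. Then $\|\zeta-\zeta^*\|\le\frac{9L}{4\beta}\sqrt{f(\zeta,s)}$ for all $\zeta,s$.*

(b) *For (2), suppose that $F$ is strongly monotone on $\mathcal K$ with modulus $\beta$. Then $\|p(s)-\zeta^*\|\le\frac3{2\beta}\sqrt{f^\flat(s)}$ for all $s$.*

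*Proof.* (a) Lemma 2(c) gives $\beta\|\zeta-\zeta^*\|\le\frac32L\,d(F(\zeta),G(\zeta))$, and (9) gives $d\le\frac32\sqrt f$.

(b) Let $(x,y)=\gamma(s)$. Lemma 2(c) gives $\langle x-\zeta^*,y-F(\zeta^*)\rangle\le0$. Hence $\beta\|x-\zeta^*\|^2\le\langle x-\zeta^*,F(x)-y\rangle$, and Proposition 4 completes the proof. ∎

We next show that the flatness of $p$ at zero does not make regular solutions degenerate. We assume the local error bound
$$\|\zeta-\zeta^*\|\le C\,d(F(\zeta),G(\zeta))\qquad\text{for all }\zeta\text{ near }\zeta^*. \tag{19}$$
By [1], this is equivalent to quadratic growth of $\psi_{\rm FB}(F,G)$ at $\zeta^*$.

**Proposition 7.** *Let $F,G$ be $C^2$. Let $\zeta^*$ be a solution that satisfies (19) and $F(\zeta^*)+G(\zeta^*)\in\operatorname{int}\mathcal K$. Then $f$ and $\hat f$ have positive definite Hessians at the corresponding zero $(\zeta^*,s^*)$. For (2), the same holds for $f^\flat$ at its corresponding zero.*

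*Proof.* Let $(\zeta,s)$ be near $(\zeta^*,s^*)$, and put $r=(F(\zeta),G(\zeta))-\gamma(s)$. By (19), $\|\zeta-\zeta^*\|\le C\|r\|$. Hence $\|\gamma(s)-\gamma(s^*)\|=O(\|r\|)$, and so $\|h(s)-h(s^*)\|=O(\|r\|)$. By Lemma 2(a), $h$ is a local diffeomorphism at $s^*$. Thus $\|s-s^*\|=O(\|r\|)$.

By (9), the $C^2$ functions $\hat f\ge f$ are therefore bounded below by a positive multiple of $\|(\zeta-\zeta^*,s-s^*)\|^2$ near their common zero. This proves the first claim. For $f^\flat$, repeat the argument with $\zeta=p(s)$ and $r=(\zeta,F(\zeta))-\gamma(s)$, using Proposition 4 in place of (9). ∎

The variants $\hat f$ and $\hat f_k$ retain the level-set property of [4, Proposition 6].

**Proposition 8.** *Suppose that $\langle F(\zeta)-F(\xi),G(\zeta)-G(\xi)\rangle\ge0$ for all $\zeta,\xi$, and that $\|F(\zeta)\|+\|G(\zeta)\|\to\infty$ as $\|\zeta\|\to\infty$. Suppose also that $F(\bar\zeta),G(\bar\zeta)\in\operatorname{int}\mathcal K$ for some $\bar\zeta$. Then all level sets of $\hat f$ and $\hat f_k$ are bounded.*

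*Proof.* Write $(x,y)=(F(\zeta),G(\zeta))$ and $(\bar x,\bar y)=(F(\bar\zeta),G(\bar\zeta))$. On a level set, $d(x,y)$ and $\langle x,y\rangle$ are bounded above. The first hypothesis gives
$$\langle x,\bar y\rangle+\langle\bar x,y\rangle\le\langle x,y\rangle+\langle\bar x,\bar y\rangle.$$
If $(x',y')\in\Gamma$ is nearest to $(x,y)$, it follows that $\langle x',\bar y\rangle+\langle\bar x,y'\rangle$ is bounded above. Since $\bar x$ and $\bar y$ are interior points of the self-dual cone $\mathcal K$, the pair $(x',y')$ is bounded. So are $(x,y)$ and $\zeta$. For $\hat f$, (9) and Lemma 2(a) then bound $s$. ∎

## 6. Limits to smoothness

We first show that the slow growth of $\psi_k$ is forced, even near strictly complementary pairs. Call a merit function $\psi$ *admissible* if, for every strongly monotone $C^\infty$ map $G$, all local minimizers of $\psi(\zeta,G(\zeta))$ and of $\psi(G(\zeta),\zeta)$ are zeros. The functions $\psi_{\rm FB}$ and $\psi_k$ are admissible.

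**Proposition 9.** *Let $\psi$ be an admissible merit function of class $C^k$, $1\le k<\infty$. Suppose that $\psi\ge c\,d^{\,m}$ on a neighborhood of some point of $\Gamma$, where $c,m>0$. Then $m>k$. If $D^k\psi$ is locally Lipschitz, then $m\ge k+1$.*

*Proof.* Call the point $(\bar x,\bar y)$. By moving it slightly within $\Gamma$, and exchanging $x$ and $y$ if necessary, we may assume that $\bar x\ne0$.

The function $\psi(0,\cdot)$ vanishes on $\mathcal K$. Its derivatives of order at most $k$ therefore vanish on $\operatorname{int}\mathcal K$ and, by continuity, at $0$. Thus, as $t\downarrow0$,
$$\psi(0,-t\bar x)=o(t^k), \tag{20}$$
and the right side may be replaced by $O(t^{k+1})$ if $D^k\psi$ is locally Lipschitz.

Define $W\zeta:=(\langle\bar x,\zeta\rangle\bar y-\langle\bar y,\zeta\rangle\bar x)/\|\bar x\|^2$. This map is skew-symmetric, and $W\bar x=\bar y$. With $R:=\|\bar x\|+1$, put
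$$G_t(\zeta):=W\zeta+t(\zeta-\bar x)+p(\|\zeta\|^2-R^2)\,\zeta,\qquad\varphi_t(\zeta):=\psi(\zeta,G_t(\zeta)).$$
The last term of $G_t$ is the gradient of a convex function, so $G_t$ is strongly monotone for $t>0$. Since $G_t(\bar x)=\bar y$, the point $\bar x$ is the only zero of $\varphi_t$.

Fix a small $\varepsilon$ with $0<\varepsilon<\min\{1,\|\bar x\|\}$. Let $\zeta_t$ minimize $\varphi_t$ over the compact set
$$\Omega:=\{\zeta:\ \|\zeta\|\le R+1,\ \|\zeta-\bar x\|\ge\varepsilon\}.$$
Since $0\in\Omega$, we have $\varphi_t(\zeta_t)\le\psi(0,-t\bar x)$, which tends to zero.

On the sphere $\|\zeta\|=R+1$ we have $\langle\zeta,G_0(\zeta)\rangle>0$. Hence $\varphi_t$ is bounded away from zero on that sphere, uniformly for small $t$. By admissibility, $\zeta_t$ is not an interior point of $\Omega$. It follows that $\|\zeta_t-\bar x\|=\varepsilon$ for all small $t>0$.

For such $t\le1$, the pair $(\zeta_t,G_t(\zeta_t))$ lies within $(2+\|W\|)\varepsilon$ of $(\bar x,\bar y)$. It is thus in the given neighborhood if $\varepsilon$ was chosen small enough. Moreover,
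$$\langle\zeta_t-\bar x,G_t(\zeta_t)-\bar y\rangle=t\varepsilon^2.$$
Lemma 2(c) gives $d(\zeta_t,G_t(\zeta_t))\ge c't$, with $c'>0$ independent of $t$. Hence $c(c't)^m\le\psi(0,-t\bar x)$, and both claims follow from (20). ∎

In particular, no admissible $C^2$ merit function has the quadratic growth that $\Psi$ attains with an auxiliary vector.

Auxiliary variables do not lead to an analytic reformulation. To see this, we use the standard problems (2) with
$$F_q(\zeta)=\zeta-qe,\qquad q\in\mathbb R, \tag{21}$$
where $e$ has the identity element in each block. They are strongly monotone, and their solution is $\max\{0,q\}e$.

We need the following classical facts. The zero set of a real analytic map on a Euclidean space has a locally finite triangulation [12]. If this set has dimension $j\ge1$, then each $(j-1)$-simplex is a face of an even number of $j$-simplices [2, 18]. We call the latter statement the *parity property*.

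**Proposition 10.** *For no $m\ge1$ are there real analytic maps $\Phi:\mathbb R\times\mathbb R^m\to\mathbb R$ and $X:\mathbb R\times\mathbb R^m\to\mathbb R^n$ with the following two properties.*

(i) *The set $\{(q,w):|q|\le R,\ \Phi(q,w)\le R\}$ is bounded for every $R$.*

(ii) *For every $q$, each stationary point $w$ of $\Phi(q,\cdot)$ is a global minimizer, and $X(q,w)$ solves (2) for $F_q$.*

*Such maps do exist in the class $C^\infty$, with $m=n$.*

*Proof.* For the last statement, take $\Phi=f^\flat$ and $X(q,s)=p(s)$. Here $H(\gamma(s))=h(s)-qe$, so Lemma 2(a) and Proposition 4 give (i) and (ii).

Now suppose that $\Phi$ and $X$ are analytic. Fix $q$, and let $Y_q$ be the set of minimizers of $\Phi(q,\cdot)$. By (i) and (ii), $Y_q$ is nonempty and compact, and it is the zero set of $\nabla_w\Phi(q,\cdot)$. Being a compact polyhedron up to homeomorphism, $Y_q$ is a retract of one of its neighborhoods. That neighborhood contains the level set $\{\Phi(q,\cdot)\le\min\Phi(q,\cdot)+\varepsilon\}$ for some $\varepsilon>0$.

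The function $\Phi(q,\cdot)$ has compact level sets and no critical value above its minimum. Its gradient flow therefore retracts $\mathbb R^m$ onto this level set. Hence $Y_q$ is a retract of $\mathbb R^m$, and so is contractible.

If $Y_q$ had dimension $j\ge1$, the parity property would make the sum of its $j$-simplices a nonzero cycle modulo 2. There being no simplices of higher dimension, we would have $H_j(Y_q;\mathbb Z/2)\ne0$, contrary to contractibility. Thus $Y_q$ is a single point $w(q)$.

The map $q\mapsto w(q)$ is locally bounded, by (i) and the inequality $\Phi(q,w(q))\le\Phi(q,0)$. Its graph is the closed set $\{\nabla_w\Phi=0\}$, so the map is continuous. By (ii),
$$\{(q,w):\nabla_w\Phi(q,w)=0,\ X(q,w)=qe\}=\{(q,w(q)):q\ge0\}.$$
The left side is the zero set of an analytic map, while the right side is homeomorphic to $[0,\infty)$. In any triangulation, its endpoint lies on exactly one edge. This contradicts the parity property. ∎

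## 7. Conclusions and final remarks

For smooth data, the $C^1$ reformulation of Chen and Tseng can be replaced by a $C^\infty$ one that keeps quadratic growth in the residual and has no spurious stationary points under (M) or (P). It uses $2n$ variables in general, and $n$ variables for the standard form and for linear SOCP. Proposition 9 explains why the usual form $\psi(F,G)$ has to be abandoned to achieve this. Proposition 10 shows that the order of smoothness cannot be raised to analyticity.

Strict complementarity cannot simply be dropped from Proposition 7, for this or any similar reformulation. Suppose that $\Phi$ is $C^2$, that $X$ is $C^1$, and that each stationary point of $\Phi(q,\cdot)$ yields the solution of (21). If the Hessian were nonsingular at a stationary point for $q=0$, the implicit function theorem would make $\max\{0,q\}$ differentiable at zero.

We have not tested the reformulations numerically. Since $p$ is very flat near zero, ill-conditioning should be expected near solutions that are close to violating strict complementarity. The choice of $p$ and $\sigma$ for computation is left for future study.
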